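\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ad}{\mathcal{A}^{\delta}}
\newcommand{\Al}{\mathcal{A}^{loc}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Convergence rates for nonlocal optimal control in the source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal control, through the source, of a nonlocal $p$-Laplace equation with a radial kernel of horizon $\delta$, on a bounded Lipschitz domain of $\R^N$, $N\ge2$. The cost may contain a weighted energy of the state. Mu\~noz proved that, as $\delta\to0$, optimal controls converge weakly along subsequences to local optimal controls, provided the energy term is absent or $p=2$. We remove this restriction, show that the convergence is strong, and estimate the error. Suppose the boundary datum is Lipschitz and the diffusion coefficient is $C^{0,\alpha}$, $\alpha\neq1/2$. Then for every $1<p<\infty$ the optimal values differ by $O(\delta^{\min\{\alpha,1/2\}})$, uniformly in the measurable weight of the cost. When $\alpha<1/2$ and the energy term is present, this uniform bound is sharp for every $p$. If $p=2$ and the weight is also $C^{0,\alpha}$, the sharp order is $\min\{2\alpha,1\}$, and for smooth convex costs the optimal controls satisfy the same bound. For merely continuous coefficients the convergence can be arbitrarily slow.
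\end{abstract}
\maketitle

\section{Introduction}

Nonlocal diffusion models replace derivatives by differences between points whose distance is below a given length, the \emph{horizon}. They are used in continuum mechanics and in the description of anomalous diffusion, and they reduce to classical models when the horizon tends to zero \cite{BBM,Ponce}. If such a model is the state equation of a control problem, one wants to know whether the optimal controls approach those of the classical problem, and how large the error is at a given horizon.

This article deals with both questions for the problem studied by Mu\~noz \cite{M}, in which the state equation is a weighted nonlocal $p$-Laplacian and the control is the source. For $p\ne2$ the equation is degenerate or singular and the control problem need not be convex. Our assumptions concern only the data. We assume no regularity of the optimal pairs, no lower bound on the gradient of the state and no second order optimality condition.

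\subsection{Hypotheses}

Let $1<p<\infty$, $p'=p/(p-1)$ and $q=\min\{p,2\}$, and let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain. We write $\omega=z/|z|$. For each $\delta>0$ the kernel $k_\delta\ge0$ is radial and supported in $B(0,\delta)$, and the measure $d\mu=k_\delta(|z|)\,dz$ satisfies
\begin{equation}\label{norm}
\int|a\cdot\omega|^p\,d\mu(z)=|a|^p\qquad(a\in\R^N).
\end{equation}
This condition only fixes the total mass $|\mu|$, as a function of $N$ and $p$, so that no constant appears in the local limit. The fractional lower bound imposed on $k_\delta$ in \cite{M} is not required.

The coefficients $h,h_0$ belong to the set $\mathcal H$ of measurable functions $\Omega\to[h_{\min},h_{\max}]$, where $h_{\min}>0$. We put
\[
J(a)=|a|^{p-2}a,\qquad Du(x,z)=\frac{u(x+z)-u(x)}{|z|},\qquad \iint_EF=\int_E\int F(x,z)\,d\mu(z)\,dx,
\]
and we omit $E$ when $E=\R^N$. For any bounded function $h$ on $\Omega$ let
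\[
B_h(u,w)=\iint_\Omega h(x)J(Du)\,Dw,\qquad b_h(u,w)=\int_\Omega hJ(\nabla u)\cdot\nabla w\,dx .
\]
By symmetry, $B_h$ is the form of \cite{M}, whose weight is $\frac12(h(x)+h(x'))$ with $h=0$ outside $\Omega$. The energy space is
\[
X_0=\Big\{w\in L^p(\R^N):\ w=0\text{ outside }\Omega,\ \ \|Dw\|_p^p:=\iint|Dw|^p<\infty\Big\}.
\]
The boundary datum is a function $u_0\in W^{1,p}(\R^N)$. All states, local or nonlocal, are equal to $u_0$ outside $\Omega$.

For the explicit rates we shall add the hypothesis
\begin{equation}\label{H}
u_0\text{ is Lipschitz},\qquad h\in C^{0,\alpha}(\overline\Omega),\qquad \alpha\in(0,1]\setminus\{1/2\}, \tag{H$_\alpha$}
\end{equation}
and we then write $\lambda=\min\{\alpha,1/2\}$.

\subsection{Formulation of the problems}

Let $\beta>0$ and $\gamma\ge0$. Let $G:\Omega\times\R\to[0,\infty)$ be measurable, with $G(\cdot,0)\in L^1(\Omega)$ and
\[
|G(x,a)-G(x,b)|\le L(1+|a|+|b|)^{q-1}|a-b| .
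\]
This covers the uniformly Lipschitz integrands of \cite{M}, and also $|u-u_d|^q$ with $u_d$ bounded.

\subsubsection{The nonlocal problem}
The admissible set $\Ad$ consists of the pairs $(g,u)\in L^{p'}(\Omega)\times(u_0+X_0)$ such that $B_h(u,w)=\int_\Omega gw$ for all $w\in X_0$. The problem is
\begin{equation}\label{Pd}
m_\delta=\inf_{\Ad}I_\delta,\qquad I_\delta(g,u)=\int_\Omega\big(G(x,u)+\beta|g|^{p'}\big)dx+\gamma B_{h_0}(u,u).
\end{equation}
Under the hypotheses of \cite[Theorem 3]{M} the infimum is attained. We do not use this fact, since we work with almost minimizers.

\subsubsection{The local problem}
The set $\Al$ consists of the pairs $(g,u)\in L^{p'}(\Omega)\times(u_0+W_0^{1,p}(\Omega))$ such that $b_h(u,w)=\int_\Omega gw$ for all $w\in W^{1,p}_0(\Omega)$, and
\begin{equation}\label{Pl}
m=\min_{\Al}I,\qquad I(g,u)=\int_\Omega\big(G(x,u)+\beta|g|^{p'}\big)dx+\gamma b_{h_0}(u,u).
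\end{equation}

Source control of linear nonlocal diffusion goes back to D'Elia and Gunzburger \cite{DG}. Mu\~noz showed that solutions of \eqref{Pd} converge along subsequences to solutions of \eqref{Pl}, the controls weakly, when $\gamma=0$ \cite[Theorem 5]{M} or $p=2$ \cite[Theorem 6]{M}. Localization was later proved for linear peridynamics \cite{MSS}, for control in the coefficients \cite{SE} and for problems built on nonlocal gradients \cite{CS,Si}. These results rest on compactness and variational convergence, and give no rate in $\delta$. Rates are known for problems without control: see \cite{HST} for linear nonlocal equations, \cite{BT} for the fractional Laplacian as $s\to1$, and \cite{WFT} for $p$-Laplacian flows with regular solutions. We know of no earlier estimate of $m_\delta-m$.

Several of our tools are borrowed. We measure errors in the quasi-norm of Barrett and Liu \cite{BL}, in the form given in \cite{DE,DK}. The regularity of local states is proved by Savar\'e's method of translations \cite{Sa}; related boundary estimates can be found in \cite{IK}. Splitting a bond into two bonds of equal length, in order to treat arbitrary radial kernels, is in the spirit of \cite{Ponce}. A smoothing operator adapted to the kernel is used, for instance, in \cite{BT}, and the case $p=2$ uses Aubin--Nitsche duality. The main new steps are a residual estimate in the nonlocal quasi-norm (Lemma \ref{residual}), the use of a proximal correction of the control to compensate for the degeneracy when $p>2$ (Lemma \ref{transfer}), and the lower bounds.

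\subsection{Results and organization}

Section \ref{S2} collects the preliminary material. Section \ref{S3} studies translations of the local states, and Section \ref{S4} bounds the error in the state equation in terms of them (Theorem \ref{Tstate}).

The main result is Theorem \ref{Tmain} in Section \ref{S5}. For all $p$, all $\gamma\ge0$ and all $h,h_0\in\mathcal H$, it gives $m_\delta\to m$ and strong subsequential convergence of controls, states and difference quotients. Under \eqref{H} it gives
\[
|m_\delta-m|\le C\delta^{\min\{\alpha,1/2\}},
\]
uniformly in the kernel and in $h_0\in\mathcal H$. If moreover $p=2$ and $h_0\in C^{0,\alpha}$, the exponent doubles, and for smooth convex $G$ the doubled rate holds for the optimal pairs too (Theorem \ref{Tlin}).

Section \ref{S6} contains examples with $\gamma>0$ and rescaled kernels (Theorem \ref{Tsharp}). They show that the uniform bound of Theorem \ref{Tmain} is sharp for every $p$ when $\alpha<1/2$, that the bound for $m_\delta-m$ in Theorem \ref{Tlin} is sharp for every $\alpha\neq1/2$, and that continuity of $h$ implies no rate. We do not claim that the exponent in Theorem \ref{Tmain} is optimal when $\alpha>1/2$ or $\gamma=0$.

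\section{Preliminary results and the state equations}\label{S2}

\subsection{Preliminaries}

Throughout, $\delta\le\delta_0$ for a small $\delta_0=\delta_0(\Omega)\le 1$. The constants $c,C>0$ may depend on $N,p,\Omega,h_{\min},h_{\max},\beta,\gamma,L$, on $\|G(\cdot,0)\|_1$ and $\|u_0\|_{W^{1,p}}$, on a stated bound for the sources, and on the H\"older exponent and the Lipschitz or H\"older norms that are explicitly assumed. They never depend on $\delta$ and, before Section \ref{S6}, they do not depend on the kernel. We write $A\simeq B$ for $cA\le B\le CA$.

\begin{enumerate}
\item For scalars or vectors let $V(a)=|a|^{p/2-1}a$ and
\[
\Phi_a(b)=\int_0^{|b|}(|a|+t)^{p-2}t\,dt\simeq(|a|+|b|)^{p-2}|b|^2 .
\]
The function $\Phi_a$ is convex and $\Phi_a(2b)\le C\Phi_a(b)$. We use the following standard inequalities \cite{DE,DK}:
\begin{gather}
\begin{split}
(J(b)-J(a))\cdot(b-a)&\simeq|b|^p-|a|^p-pJ(a)\cdot(b-a)\\
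&\simeq|V(b)-V(a)|^2\simeq\Phi_a(b-a),
\end{split}\label{E1}\\
|J(b)-J(a)|\,|t|\le\eps\Phi_a(t)+C_\eps|V(b)-V(a)|^2,\label{E2}\\
\Phi_a(t)\le C\Phi_b(t)+C|V(b)-V(a)|^2 .\label{E3}
\end{gather}
Inequality \eqref{E2} also holds with $\eps$ and $C_\eps$ interchanged. Special cases of \eqref{E3} are $|t|^p\le C\Phi_a(t)+C|a|^p$ and $\Phi_a(t)\le C|t|^p+C|a|^p$. If $a,b$ are functions in a bounded subset of an $L^p$ space, then
\begin{equation}\label{E4}
\|b\|_p^{\max\{p,2\}}\le C\int\Phi_a(b);
\end{equation}
this is a pointwise bound for $p\ge2$ and H\"older's inequality for $p<2$. Differentiating \eqref{norm}, and then using \eqref{E1}, we get for $a,b\in\R^N$
\begin{equation}\label{E5}
\begin{gathered}
\int J(a\cdot\omega)\,\omega\,d\mu=J(a),\qquad\int\Phi_{a\cdot\omega}(b\cdot\omega)\,d\mu\simeq\Phi_a(b),\\
\int|V(b\cdot\omega)-V(a\cdot\omega)|^2d\mu\simeq|V(b)-V(a)|^2 .
\end{gathered}
\end{equation}
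For a vector field $\xi$ we write $\xi_\omega(x,z)=\xi(x)\cdot\omega$.

\item Let $d(x)=\operatorname{dist}(x,\Omega^c)$ and $\Sigma_t=\{x\in\R^N:\operatorname{dist}(x,\partial\Omega)<t\}$, so that $|\Sigma_t|\le Ct$ for bounded $t$. Since $\Omega$ is Lipschitz, there are finitely many open balls $U_i$ covering $\overline\Omega$, open circular cones $\mathcal C_i$ with vertex $0$, and $c_0,r_0\in(0,1)$ such that
\begin{equation}\label{cone}
x\in U_i,\quad y\in\mathcal C_i,\quad|y|\le r_0,\quad d(x)\le c_0|y|\quad\Longrightarrow\quad x+y\notin\Omega .
\end{equation}
We put $\Delta_yF=F(\cdot+y)-F$ and $\Theta(F,t)=\sup_{|y|\le t}\|\Delta_yF\|_{L^2(\R^N)}$. Note that $\Theta(F,nt)\le n\Theta(F,t)$ for $n\in\mathbb N$. If $F$ vanishes outside $\Omega$ and $t\le c_0r_0$, then \eqref{cone} with $|y|=t/c_0$ gives
\begin{equation}\label{layer}
\int_{\Sigma_t}|F|^2\le C\Theta(F,t)^2 .
\end{equation}

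\item The map $(x,z)\mapsto(x+z,-z)$ preserves $dx\,d\mu$ and changes the sign of $Dw$. Hence
\begin{equation}\label{flip}
\iint_{\Omega^c}|Dw|^r\le\iint_{\Omega\cap\Sigma_\delta}|Dw|^r\qquad(w\in X_0,\ 1\le r\le p).
\end{equation}
For $t\in[0,1]$ and a unit vector $\nu\perp z$, let $z^\pm=\frac t2z\pm(1-\frac{t^2}4)^{1/2}|z|\nu$. Then $|z^\pm|=|z|$ and $z^++z^-=tz$, so
\begin{equation}\label{split}
|w(x+tz)-w(x)|\le|z|\big(|Dw(x,z^+)|+|Dw(x+z^+,z^-)|\big).
\end{equation}
If $z$ is distributed according to $\mu$ and $\nu$ is uniform on the unit sphere of $z^\perp$, then by rotation invariance each of $z^+,z^-$ is distributed according to $\mu$. This is where $N\ge2$ is used.
\end{enumerate}

\begin{lemma}\label{poincare}
There is $K=K(\Omega)\ge4$ such that every $w\in X_0$ satisfies
\[
\|w\|_p^p\le C\iint_\Omega|Dw|^p,\qquad\int_{\Sigma_{4\delta}}|w|^p\le C\delta^p\iint_{\Sigma_{K\delta}}|Dw|^p .
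\]
\end{lemma}

\begin{proof}
If $x+nz\notin\Omega$, then $|w(x)|^p\le(n|z|)^p\,\frac1n\sum_{j=0}^{n-1}|Dw(x+jz,z)|^p$. For the first inequality choose $n=n(z)$ with $\operatorname{diam}\Omega<n|z|\le\operatorname{diam}\Omega+1$, integrate, and use \eqref{flip}. For the second take $x\in U_i\cap\Sigma_{4\delta}$, $z\in\mathcal C_i$ and $4\delta/c_0\le n|z|\le4\delta/c_0+\delta$, so that \eqref{cone} applies. Integrate over these $x$ and $z$, and note that $\mu(\mathcal C_i)>0$ depends only on $N$, $p$ and the cone.
\end{proof}

Next we define a smoothing operator:
\[
Sv(x)=\frac N{|\mu|}\int\!\!\int_0^1v(x+tz)\,t^{N-1}dt\,d\mu(z).
\]
This is the $\mu$-average of the means of $v$ over the balls $B(x,|z|)$. Thus $S$ is the convolution with a radial probability density supported in $\overline B(0,\delta)$.

\begin{lemma}\label{smooth}
If $v\in X_0$, then $Sv\in W^{1,p}(\R^N)$, $\nabla Sv=\frac N{|\mu|}\int Dv\,\omega\,d\mu$ and $\|v-Sv\|_p\le C\delta\|Dv\|_p$.
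\end{lemma}

\begin{proof}
By the divergence theorem, the gradient of the mean of $v$ over $B(x,r)$ is $N/r$ times the spherical mean of $(v(x+r\omega)-v(x))\,\omega$. Averaging in $r$ gives the formula. For each $t$, \eqref{split} gives $\int\|\Delta_{tz}v\|_p^p\,d\mu\le(2\delta)^p\|Dv\|_p^p$, and Jensen's inequality finishes the proof.
\end{proof}

For $u\in W^{1,p}(\R^N)$ and $\xi=1_\Omega\nabla u$ we have $Du=\int_0^1\nabla u(x+tz)\cdot\omega\,dt$. Therefore $\|Du\|_p\le\|\nabla u\|_p$ and, for $x\in\Omega$,
\begin{equation}\label{Du}
Du-\xi_\omega=\int_0^1\Delta_{tz}\xi_\omega\,dt+\rho,\qquad\iint_\Omega|\rho|^p\le\int_{\Sigma_\delta\setminus\Omega}|\nabla u|^p ,
\end{equation}
where $\rho=0$ for $x\notin\Sigma_\delta$.

\begin{lemma}\label{direction}
If $\xi\in L^p(\R^N;\R^N)$ and $y(z)$ is measurable with $|y(z)|\le\delta$, then
\begin{equation}\label{dir}
\iint|\Delta_{y(z)}V(\xi_\omega)|^2\le C\Theta(V(\xi),\delta)^2 .
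\end{equation}
If $u\in W^{1,p}(\R^N)$ and $\xi=1_\Omega\nabla u$, then
\begin{equation}\label{cons}
\iint_\Omega\Phi_{\xi_\omega}(Du-\xi_\omega)\le C\Theta(V(\xi),\delta)^2+C\int_{\Sigma_\delta\setminus\Omega}|\nabla u|^p .
\end{equation}
\end{lemma}

\begin{proof}
For fixed $\omega$ the function $f_\omega(y)=\|\Delta_yV(\xi\cdot\omega)\|_2$ is subadditive. Writing $y=y'+(y-y')$ and averaging over $|y'|<\delta$, we get $f_\omega(y)^2\le C\delta^{-N}\int_{B(0,2\delta)}f_\omega^2$ for $|y|\le\delta$. Integration against $\mu$ and \eqref{E5} give \eqref{dir}.

For \eqref{cons} we use \eqref{Du}. The integral in $t$ is handled by Jensen's inequality, \eqref{E1} and \eqref{dir}. The term $\rho$ contributes at most $C\iint_{\Omega\cap\Sigma_\delta}(|\xi|^p+|\rho|^p)$, and \eqref{layer} applies to $V(\xi)$.
\end{proof}

\subsection{The state equations}

By Lemma \ref{poincare}, $X_0$ is a reflexive Banach space with norm $\|Dw\|_p$, and $v\mapsto\frac1pB_h(v,v)-\int_\Omega gv$ is coercive and strictly convex on $u_0+X_0$. So every $g\in L^{p'}(\Omega)$ has exactly one nonlocal state $v$, the minimizer. In the same way it has exactly one local state $u$, and $u\in u_0+X_0$. Comparison with $u_0$ gives
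\begin{equation}\label{apriori}
\|v\|_p+\|Dv\|_p+\|u\|_{W^{1,p}}\le C\qquad\text{if }\|g\|_{p'}\le R .
\end{equation}
Let $(g_j,u_j),(g,u)\in\Al$ with $g_j\rightharpoonup g$ in $L^{p'}$. Since $(u_j)$ is precompact in $L^p(\Omega)$, \eqref{E1} gives
\begin{equation}\label{compact}
c\int_\Omega|V(\nabla u_j)-V(\nabla u)|^2\le\int_\Omega(g_j-g)(u_j-u)\to0 .
\end{equation}
By \eqref{E4}, $u_j\to u$ in $W^{1,p}$. In particular, the minimum in \eqref{Pl} is attained.

\section{Regularity of the local states}\label{S3}

For $(g,u)\in\Al$ let $\xi=1_\Omega\nabla u$ and $\zeta=h^{1/(p-1)}\xi$, so that $-\operatorname{div}J(\zeta)=g$ in $\Omega$ and $V(\zeta)=h^{p'/2}V(\xi)$. Our error estimates are expressed through
\[
\E_R(\delta)=\delta+\int_{\Sigma_\delta}|\nabla u_0|^p+\sup_{\|g\|_{p'}\le R}\big(\Theta(V(\xi),\delta)^2+\Theta(V(\zeta),\delta)^2\big).
\]
H\"older coefficients are extended to $\R^N$ with the same bounds and the same H\"older constant. This does not affect $B_h$ or $b_h$. Let $\varrho_t$ be a standard even mollifier and $P_ta=\varrho_t*\varrho_t*a$.

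\begin{lemma}\label{pairing}
Let $a\in C^{0,\alpha}(\R^N)$ be bounded, $\alpha\ne1/2$, and let $0<t\le1$. Suppose that $\|F\|_1\le M$ and that $\|\Delta_yF\|_1\le Mr^\lambda$ whenever $r\ge t$ and $|y|\le r$. Then
\[
t\,\Big|\int F\,\nabla P_ta\Big|\le CMt^{2\lambda},\qquad\Big|\int a\,\Delta_yF\Big|\le CMt^{2\lambda}\quad(|y|\le t).
\]
\end{lemma}

\begin{proof}
We have $P_ra-P_{2r}a=(\varrho_r-\varrho_{2r})*(\varrho_r+\varrho_{2r})*a$. For $r\ge t$,
\[
\|(\varrho_r-\varrho_{2r})*F\|_1\le CMr^\lambda,\qquad\|\nabla(\varrho_r+\varrho_{2r})*a\|_\infty\le Cr^{\alpha-1}.
\]
Summing over $r=2^jt\le1$, $j\ge0$, we get $|\int F\nabla P_ta|\le CM(1+\sum_rr^{\alpha+\lambda-1})$. The exponent $\alpha+\lambda-1$ equals $2\lambda-1<0$ if $\alpha<1/2$, and it is positive if $\alpha>1/2$. In both cases the bracket is at most $Ct^{2\lambda-1}$, which is the first claim. For the second, write
\[
\int a\,\Delta_yF=\int(a-P_ta)\Delta_yF-\int_0^1\!\!\int F(x)\,y\cdot\nabla P_ta(x-sy)\,dx\,ds .
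\]
Now use $\|a-P_ta\|_\infty\le Ct^\alpha$ and the first claim for translates of $a$.
\end{proof}

\begin{theorem}\label{Treg}
For every $R$ we have $\E_R(\delta)\to0$ as $\delta\to0$. Under \eqref{H},
\begin{equation}\label{reg}
\Theta(V(\xi),t)\le Ct^\lambda\qquad(t>0,\ \|g\|_{p'}\le R),
\end{equation}
and $\E_R(\delta)\le C\delta^{2\lambda}$.
\end{theorem}

\begin{proof}
By \eqref{compact}, the fields $V(\xi)$ and $V(\zeta)$ with $\|g\|_{p'}\le R$ form compact subsets of $L^2(\R^N)$. Translations are uniformly continuous on such sets, and the first claim follows. The last claim follows from \eqref{reg}, because $h^{p'/2}\in C^{0,\alpha}$ and $|\Sigma_\delta|\le C\delta$.

To prove \eqref{reg}, fix $t_0\in(0,r_0)$ and put
\[
M=1+\sup_{r\ge t_0}r^{-\lambda}\Theta(V(\xi),r)<\infty .
\]
Take $\eta_i\in C_c^\infty(U_i;[0,1])$ with $\sum_i\eta_i=1$ on $\overline\Omega$. Let $\eta=\eta_i$, $t_0\le t\le r_0$ and $y\in\mathcal C_i$ with $|y|\le t$. Define
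\[
\chi=\min\Big\{1,\frac d{c_0|y|}\Big\},\qquad\varphi=\eta\,\big(\Delta_yu-(1-\chi)\Delta_yu_0\big).
\]
By \eqref{cone}, $\varphi$ vanishes outside $\Omega$, so $\varphi\in W_0^{1,p}(\Omega)$. Also $\|\varphi\|_p\le Ct$. The set $E=\{x\in\Omega\cap U_i:x+y\notin\Omega\}$ has measure at most $Ct$, and it contains the part of $\Omega\cap U_i$ where $\chi<1$. Since $u_0$ is Lipschitz, in $\Omega$ we have
\[
\nabla\varphi=\eta\,\Delta_y\xi+F_1+F_2,\qquad\|F_1\|_p\le Ct,\qquad|F_2|\le C\eta1_E,
\]
where $F_1$ is the term containing $\nabla\eta$. Testing the state equation with $\varphi$ gives
\[
\Big|\int\eta hJ(\xi)\cdot\Delta_y\xi\Big|\le Ct+C\int_E\eta|\xi|^{p-1}\le C_\eps t+\eps\int\eta|\Delta_yV(\xi)|^2,
\]
because $|\xi|^p=|\Delta_yV(\xi)|^2$ on $E$. By \eqref{E1},
\[
c|\Delta_yV(\xi)|^2\le\Delta_y|\xi|^p-pJ(\xi)\cdot\Delta_y\xi .
\]
We multiply by $\eta h$, integrate, and apply Lemma \ref{pairing} with $a=\eta h$ and $F=|\xi|^p=|V(\xi)|^2$. The result is
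\begin{equation}\label{savare}
c\int\eta|\Delta_yV(\xi)|^2\le\int\eta h\,\Delta_y|\xi|^p+Ct\le CMt^{2\lambda}.
\end{equation}
Hence $\|\Delta_y(\eta_iV(\xi))\|_2^2\le CMt^{2\lambda}$ for $y\in\mathcal C_i$, $|y|\le t$. Any vector of length at most $t$ is a sum of a bounded number of vectors of $\pm\mathcal C_i$ of length at most $t$, so this bound extends to all $|y|\le t$. Summing over $i$ gives $\Theta(V(\xi),t)^2\le CMt^{2\lambda}$. For $t>r_0$ the same bound follows from \eqref{apriori}. Thus $(M-1)^2\le CM$, and $M$ is bounded independently of $t_0$.
\end{proof}

For $p=2$ we need the same information on the adjoint state of the energy term.

\begin{corollary}\label{adjoint}
Assume $p=2$, \eqref{H} and $h_0\in C^{0,\alpha}(\overline\Omega)$. Let $(g,u)\in\Al$ with $\|g\|_2\le R$, and let $\psi\in H_0^1(\Omega)$ satisfy $b_h(\psi,\varphi)=b_{h_0}(u,\varphi)$ for all $\varphi\in H_0^1(\Omega)$. Then $\Theta(\nabla\psi,t)\le Ct^\lambda$.
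\end{corollary}

\begin{proof}
We repeat the last proof with $\nabla\psi$ in place of $\xi$, also in the definition of $M$, and with $\varphi=\eta\Delta_y\psi$. To reach \eqref{savare} we only have to show that $|b_{h_0}(u,\varphi)|\le CMt^{2\lambda}$. Put $a=h_0/h$ and $\sigma=1_\Omega h\nabla u$. Testing the equation of $u$ with $\varphi P_ta$ gives
\[
b_{h_0}(u,\varphi)=\int(a-P_ta)\,\sigma\cdot\nabla\varphi+\int_\Omega g\varphi P_ta-\int\varphi\,\sigma\cdot\nabla P_ta .
\]
The first two terms are bounded by $CMt^{\alpha+\lambda}$ and $Ct$. The function $\varphi/t=\eta\int_0^1\frac yt\cdot\nabla\psi(\cdot+sy)\,ds$ is bounded in $L^2$, and $\Theta(\varphi/t,r)\le CMr^\lambda$ for $r\ge t$. By \eqref{reg}, $\Theta(\sigma,r)\le Cr^\lambda$. So Lemma \ref{pairing}, applied to the components of $\varphi\sigma/t$, bounds the third term by $CMt^{2\lambda}$.
\end{proof}

\section{Error estimate for the state equation}\label{S4}

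We first show that a flux which balances a source in the local sense almost balances it in the nonlocal sense.

\begin{lemma}\label{residual}
Let $\zeta\in L^p(\R^N;\R^N)$ vanish outside $\Omega$, and let $-\operatorname{div}J(\zeta)=g$ in $\Omega$ with $g\in L^{p'}(\Omega)$. Then for all $w\in X_0$ and $\eps\in(0,1]$,
\[
\Big|\iint_\Omega J(\zeta_\omega)Dw-\int_\Omega gw\Big|\le\eps\iint_\Omega\Phi_{\zeta_\omega}(Dw)+C_\eps\Theta(V(\zeta),\delta)^2+C\delta\|g\|_{p'}\|Dw\|_p .
\]
\end{lemma}

\begin{proof}
Write $\tau=J(\zeta_\omega)$, $\Theta=\Theta(V(\zeta),\delta)$ and $Y=\iint_\Omega\Phi_{\zeta_\omega}(Dw)+\Theta^2$.

\emph{Step 1: the boundary layer.} By \eqref{flip}, \eqref{E3} and \eqref{layer},
\[
\int_{\Sigma_{K\delta}}|\zeta|^p\le C\Theta^2,\qquad\iint_{\Sigma_{K\delta}}|Dw|^p\le CY .
\]
Let $\chi=\min\{1,(d/\delta-2)^+\}$, $v=\chi w$ and $\tilde w=w-v$. Then $|D\tilde w|\le|Dw|+|w(x)|/\delta$, and both $\tilde w$ and $D\tilde w$ vanish for $x\notin\Sigma_{4\delta}$. Lemma \ref{poincare} gives
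\[
\|D\tilde w\|_p^p\le CY,\qquad\|D\tilde w\|_p+\delta^{-1}\|\tilde w\|_p\le C\|Dw\|_p .
\]
Therefore
\begin{equation}\label{bdry}
\Big|\iint\tau D\tilde w-\int_\Omega g\tilde w\Big|\le C\Theta^{2/p'}Y^{1/p}+C\delta\|g\|_{p'}\|Dw\|_p .
\end{equation}
Moreover $v\in X_0$. Using $\Phi_a(t)\le C|a|^p+C|t|^p$ on $\Sigma_{4\delta}$, we also get
\begin{equation}\label{vY}
\iint\Phi_{\zeta_\omega}(Dv)\le CY .
\end{equation}

\emph{Step 2: directions almost orthogonal to $\zeta$.} We claim that
\begin{equation}\label{full}
\iint\Phi_{\zeta}(Dv)\le CY .
\end{equation}
For $p\le2$ this follows from $\Phi_\zeta\le\Phi_{\zeta_\omega}$. Let $p>2$. We call $z$ \emph{good at} $x$ if $|\zeta(x)\cdot\omega|\ge|\zeta(x)|/4$. For good $z$ we have $\Phi_\zeta\simeq\Phi_{\zeta_\omega}$, and \eqref{vY} controls this part of the integral.

If $z$ is not good, the projection of $\zeta(x)$ on $z^\perp$ has length at least $\frac{\sqrt{15}}4|\zeta(x)|$. Hence $|\zeta(x)\cdot\nu|\ge|\zeta(x)|/2$ for a proportion at least $c(N)$ of the unit vectors $\nu\perp z$. For these $\nu$, the vectors $z^\pm$ in \eqref{split} with $t=1$ are both good at $x$, since $\frac{\sqrt3}4-\frac18>\frac14$. Let $\omega^\pm=z^\pm/|z|$. Then \eqref{split} and \eqref{E3} give
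\begin{align*}
\Phi_{\zeta(x)}(Dv(x,z))\le{}&C\Phi_{\zeta(x)\cdot\omega^+}(Dv(x,z^+))\\
&+C\Phi_{\zeta(x+z^+)\cdot\omega^-}(Dv(x+z^+,z^-))+C|\Delta_{z^+}V(\zeta)(x)|^2 .
\end{align*}
Here we used $|V(b\cdot\omega)-V(a\cdot\omega)|\le C|V(b)-V(a)|$, which holds for $p\ge2$ by \eqref{E1}. We average the right side over all $\nu$ and integrate in $x$ and $z$. Since $z^\pm$ are distributed according to $\mu$, \eqref{vY} yields \eqref{full}.

From \eqref{E5}, Lemma \ref{smooth}, Jensen's inequality and \eqref{full} we obtain
\begin{equation}\label{SvY}
\iint\Phi_{\zeta_\omega}(\omega\cdot\nabla Sv)\le C\int\Phi_\zeta(\nabla Sv)\le CY .
\end{equation}

\emph{Step 3: the interior.} The function $Sv$ is supported in $\{d\ge\delta\}$, so it belongs to $W^{1,p}_0(\Omega)$. By \eqref{E5}, $\int_\Omega gSv=\iint\tau\,\omega\cdot\nabla Sv$. The operator $S$ is symmetric and commutes with $D$, and $DSv=\int_0^1\omega\cdot\nabla Sv(x+tz)\,dt$. Consequently
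\[
\iint\tau Dv-\int_\Omega gv=\iint(\tau-S\tau)Dv+\int_0^1\!\!\iint(\Delta_{-tz}\tau)\,\omega\cdot\nabla Sv\;dt+\int_\Omega g(Sv-v),
\]
where $S$ and $\Delta$ act on the variable $x$. The function $S\tau-\tau$ is an average of differences $\Delta_y\tau$ with $|y|\le\delta$. We apply \eqref{E2} with $a=\zeta(x)\cdot\omega$, and then \eqref{dir}, \eqref{vY} and \eqref{SvY}. This bounds the first two terms by $C\eps Y+C_\eps\Theta^2$. By Lemma \ref{smooth}, the third is at most $C\delta\|g\|_{p'}\|Dw\|_p$. It remains to add \eqref{bdry}, use Young's inequality there, and rename $\eps$.
\end{proof}

The distance between a nonlocal state $v$ and a local state $u$ is measured by
\[
\D(v,u)=\iint_\Omega|V(Dv)-V(\nabla u\cdot\omega)|^2 .
\]
It will be important that the two states may have different sources.

\begin{theorem}\label{Tstate}
Let $(f,v)\in\Ad$ and $(g,u)\in\Al$ with $\|f\|_{p'},\|g\|_{p'}\le R$. Then
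\begin{gather}
c\,\D(v,u)+\int_\Omega(g-f)(v-u)\le C\E_R(\delta),\label{key}\\
\big(\|v-u\|_p+\|D(v-u)\|_p\big)^{\max\{p,2\}}\le C\D(v,u)+C\E_R(\delta).\label{Lp}
\end{gather}
\end{theorem}

\begin{proof}
Let $w=v-u\in X_0$, $\D=\D(v,u)$ and $\E=\E_R(\delta)$, and let $\xi,\zeta$ be as in Section \ref{S3}. Since $Dw=(Dv-\xi_\omega)-(Du-\xi_\omega)$, \eqref{E1} and \eqref{cons} give
\begin{equation}\label{wD}
\iint_\Omega\Phi_{\zeta_\omega}(Dw)\simeq\iint_\Omega\Phi_{\xi_\omega}(Dw)\le C(\D+\E).
\end{equation}
Together with \eqref{E4}, \eqref{flip} and Lemma \ref{poincare}, this proves \eqref{Lp}. Next, by \eqref{E1} and the equation of $v$,
\begin{align*}
c\D&\le\iint_\Omega h\big(J(Dv)-J(\xi_\omega)\big)(Dv-\xi_\omega)\\
&=\iint_\Omega h\big(J(Dv)-J(\xi_\omega)\big)(Du-\xi_\omega)+\int_\Omega(f-g)w\\
&\qquad-\Big(\iint_\Omega J(\zeta_\omega)Dw-\int_\Omega gw\Big).
\end{align*}
The first term is at most $\eps\D+C_\eps\E$, by \eqref{E2} and \eqref{cons}. The last one is at most $C\eps\D+C_\eps\E$, by Lemma \ref{residual}, \eqref{wD} and \eqref{apriori}. Taking $\eps$ small proves \eqref{key}.
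\end{proof}

\section{Approximation of the optimal control problem}\label{S5}

With $f=g$ and $p>2$, Theorem \ref{Tstate} only bounds $v-u$ by $\E_R(\delta)^{1/p}$. We avoid this loss by changing the control, in such a way that the second term of \eqref{key} becomes coercive.

\begin{lemma}\label{transfer}
For every $R_0$ there is $R$ with the following property. Given either a pair $(g,u)\in\Al$ with $\|g\|_{p'}\le R_0$ or a pair $(f,v)\in\Ad$ with $\|f\|_{p'}\le R_0$, the other pair can be chosen so that $\|f\|_{p'},\|g\|_{p'}\le R$ and
\[
\|f-g\|_{p'}+\|v-u\|_q+\D(v,u)^{1/2}+|I_\delta(f,v)-I(g,u)|\le C\E_R(\delta)^{1/2}.
\]
\end{lemma}

\begin{proof}
If $p\le2$, take $f=g$. The first three terms are then bounded by Theorem \ref{Tstate}.

Let $p>2$, so that $L^p(\Omega)\subset L^2(\Omega)\subset L^{p'}(\Omega)$. If $(g,u)$ is given, let $v$ minimize
\[
\tfrac1pB_h(v,v)-\int_\Omega gv+\tfrac12\|v-u\|_2^2\quad\text{on }u_0+X_0,
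\]
and put $f=g-(v-u)$. If $(f,v)$ is given, let $u$ minimize
\[
\tfrac1pb_h(u,u)-\int_\Omega fu+\tfrac12\|v-u\|_2^2\quad\text{on }u_0+W_0^{1,p}(\Omega),
\]
and put $g=f+(v-u)$. The Euler--Lagrange equation says that the new pair is admissible. Comparison with $u_0$ bounds the new state in $L^p$, and hence the new control in $L^{p'}$; this defines $R$. In both cases $g-f=v-u$, so \eqref{key} reads
\[
c\,\D(v,u)+\|v-u\|_2^2\le C\E_R(\delta).
\]
This bounds the first three terms.

Finally, for every $p$, \eqref{norm} gives
\[
B_{h_0}(v,v)-b_{h_0}(u,u)=\iint_\Omega h_0\big(V(Dv)^2-V(\nabla u\cdot\omega)^2\big).
\]
By H\"older's inequality, \eqref{apriori} and the assumption on $G$, the fourth term is therefore bounded by a multiple of the sum of the first three.
\end{proof}

\begin{theorem}\label{Tmain}
Let $1<p<\infty$, $\gamma\ge0$ and $h,h_0\in\mathcal H$.
\begin{enumerate}
\item There are $R$ and $C$ such that $|m_\delta-m|\le C\E_R(\delta)^{1/2}$. In particular $m_\delta\to m$.
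\item Let $(g_\delta,u_\delta)\in\Ad$ satisfy $I_\delta(g_\delta,u_\delta)-m_\delta\to0$. Then every sequence $\delta\to0$ has a subsequence along which
\[
\|g_\delta-g\|_{p'}+\|u_\delta-u\|_p+\iint_\Omega|Du_\delta-\nabla u\cdot\omega|^p\to0,
\]
where $(g,u)$ is a solution of \eqref{Pl}.
\item Under \eqref{H},
\[
|m_\delta-m|\le C\delta^{\min\{\alpha,1/2\}},
\]
with $C$ independent of the kernel and of $h_0\in\mathcal H$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The control $g=0$ shows that $m_\delta,m\le C$. Since $G\ge0$, there is $R_0$ bounding the control of every pair whose cost is within $1$ of the infimum. Lemma \ref{transfer}, applied to a local minimizer, gives $m_\delta\le m+C\E_R(\delta)^{1/2}$. Applied to a minimizing sequence of \eqref{Pd}, it gives the reverse inequality. By Theorem \ref{Treg}, $\E_R(\delta)\to0$.

(2) Let $(\tilde g_\delta,\tilde u_\delta)\in\Al$ be the pairs given by Lemma \ref{transfer}. By (1), $I(\tilde g_\delta,\tilde u_\delta)\to m$. Along a subsequence $\tilde g_\delta\rightharpoonup g$ in $L^{p'}$, and by \eqref{compact} $\tilde u_\delta$ converges in $W^{1,p}$ to the state $u$ of $g$. The terms of the cost that depend on the state converge, and the norm is weakly lower semicontinuous. Hence $(g,u)$ is optimal and $\|\tilde g_\delta\|_{p'}\to\|g\|_{p'}$. By uniform convexity, $\tilde g_\delta\to g$ strongly. Lemma \ref{transfer} and \eqref{Lp} now give $g_\delta\to g$ and $u_\delta\to u$. By \eqref{E5} we also have $\D(u_\delta,u)\to0$, and \eqref{E1} and \eqref{E4} give the convergence of $Du_\delta$.

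(3) Combine (1) with Theorem \ref{Treg}.
\end{proof}

\begin{remark}
Under \eqref{H}, the proof also turns any solution of \eqref{Pd} into a local admissible pair whose cost is at most $m+C\delta^\lambda$. This requires solving one convex problem.
\end{remark}

\subsection{The case $p=2$}

When the state equation is linear and the weight of the cost is H\"older continuous too, duality doubles the exponent.

\begin{theorem}\label{Tlin}
Assume $p=2$, \eqref{H} and, if $\gamma>0$, $h_0\in C^{0,\alpha}(\overline\Omega)$.
\begin{enumerate}
\item We have $|m_\delta-m|\le C\delta^{\min\{2\alpha,1\}}$.
\item Suppose also that $G(x,\cdot)$ is convex and has a Lipschitz derivative, uniformly in $x$. Then \eqref{Pd} and \eqref{Pl} have unique solutions $(g_\delta,u_\delta)$ and $(g,u)$, and
\[
\|g_\delta-g\|_2+\|u_\delta-u\|_2\le C\delta^{\min\{2\alpha,1\}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
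If $\gamma=0$ we may take $h_0=h$. For $v\in H^1(\R^N)$ put
\[
|v|_*=\|\nabla v\|_{L^2(\Omega)}+\|\nabla v\|_{L^\infty(\Omega^c)}+\sup_{t>0}t^{-\lambda}\Theta(1_\Omega\nabla v,t).
\]
We first show that, for $a\in\{h,h_0\}$,
\begin{equation}\label{bil}
|B_a(v_1,v_2)-b_a(v_1,v_2)|\le C\delta^{2\lambda}|v_1|_*|v_2|_* .
\end{equation}
By polarization it is enough to take $v_1=v_2=v$ with $|v|_*\le1$. Let $\xi=1_\Omega\nabla v$. By \eqref{Du},
\[
B_a(v,v)-b_a(v,v)=\iint_\Omega a(Dv-\xi_\omega)^2+2\iint_\Omega a\xi_\omega\rho+2\int_0^1\!\!\iint a\xi_\omega\,\Delta_{tz}\xi_\omega\;dt .
\]
The first term is $O(\delta^{2\lambda})$ by \eqref{cons}, and the second is $O(\delta^{\lambda+1/2})$ by \eqref{layer}. In the third, the symmetry $z\mapsto-z$ gives
\[
2\iint a\xi_\omega\,\Delta_{tz}\xi_\omega=\iint a\xi_\omega(\Delta_{tz}+\Delta_{-tz})\xi_\omega=-\iint\Delta_{tz}(a\xi_\omega)\,\Delta_{tz}\xi_\omega=O(\delta^{2\lambda}).
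\]
This proves \eqref{bil}.

(1) Let $\|g\|_2\le R$, and let $u=Tg$ and $v=T_\delta g$ be the local and nonlocal states of $g$. By Theorems \ref{Treg} and \ref{Tstate}, $|u|_*\le C$, and $w=v-u$ satisfies $\|Dw\|_2\le C\delta^\lambda$. Given $\|f\|_2\le1$ and $s\in\{0,1\}$, let $\psi\in H_0^1(\Omega)$ solve
\[
b_h(\psi,\varphi)=\int_\Omega f\varphi+s\,b_{h_0}(u,\varphi)\qquad(\varphi\in H_0^1(\Omega)).
\]
By linearity, Theorem \ref{Treg} and Corollary \ref{adjoint}, $|\psi|_*\le C$. The field $\zeta=1_\Omega(h\nabla\psi-sh_0\nabla u)$ satisfies $-\operatorname{div}\zeta=f$ in $\Omega$ and $\Theta(\zeta,\delta)\le C\delta^\lambda$. Lemma \ref{residual} with $\eps=1$, followed by \eqref{cons} for $\psi$ and $u$, gives
\[
\int_\Omega fw=\iint_\Omega\zeta_\omega Dw+O(\delta^{2\lambda})=B_h(\psi,w)-sB_{h_0}(u,w)+O(\delta^{2\lambda}).
\]
Since $\psi$ is a test function for both state equations,
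\[
B_h(\psi,w)=\int_\Omega g\psi-B_h(u,\psi)=b_h(u,\psi)-B_h(u,\psi)=O(\delta^{2\lambda})
\]
by \eqref{bil}. The choice $s=0$ now gives $\|w\|_2\le C\delta^{2\lambda}$, and the choice $s=1$, $f=0$ gives $|B_{h_0}(u,w)|\le C\delta^{2\lambda}$. Expanding $B_{h_0}(u+w,u+w)$ and using \eqref{bil} again, we conclude that
\begin{equation}\label{double}
\|T_\delta g-Tg\|_2+|Q(g)|\le C\delta^{2\lambda}\qquad(\|g\|_2\le R),
\end{equation}
where $Q(g)=B_{h_0}(T_\delta g,T_\delta g)-b_{h_0}(Tg,Tg)$. So the reduced costs $j_\delta(g)=I_\delta(g,T_\delta g)$ and $j(g)=I(g,Tg)$ differ by $O(\delta^{2\lambda})$ on bounded sets, which proves (1).

(2) The maps $T_\delta$ and $T$ are affine. Hence $j_\delta$ and $j$ are continuous and strongly convex, and they have unique minimizers $g_\delta$ and $g$, which lie in a fixed ball. At a point $\bar g$ of this ball, the derivative of $e=j_\delta-j$ in a unit direction $f$ is
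\begin{multline*}
\int_\Omega\big[G_u(x,T_\delta\bar g)(T_\delta f-T_\delta0)-G_u(x,T\bar g)(Tf-T0)\big]dx\\
+\frac\gamma2\big(Q(\bar g+f)-Q(\bar g-f)\big),
\end{multline*}
because $Q$ is a polynomial of degree at most two. By \eqref{double} this derivative is $O(\delta^{2\lambda})$. Therefore
\begin{align*}
2\beta\|g_\delta-g\|_2^2&\le\big(j(g_\delta)-j(g)\big)+\big(j_\delta(g)-j_\delta(g_\delta)\big)\\
&=e(g)-e(g_\delta)\le C\delta^{2\lambda}\|g_\delta-g\|_2 .
\end{align*}
The bound for the states follows from this and \eqref{double}.
\end{proof}

\section{Optimality of the rates}\label{S6}

In this section $k_\delta(r)=\delta^{-N}k(r/\delta)$, where $k$ is any fixed admissible kernel of horizon $1$, and the constants may depend on $k$. We take $G=0$, $\gamma=1$, any $\beta>0$, $h_{\min}=1/2$ and $h_{\max}=3/2$. The datum $u_0$ is specified within distance $1$ of $\Omega$ and cut off further away.

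\begin{theorem}\label{Tsharp}
Let $1<p<\infty$ and $0<\alpha<1/2$.
\begin{enumerate}
\item Let $u_0=x_1$. For every small $\delta$ there are $h,h_0\in\mathcal H$, depending on $\delta$, with $[h]_{C^{0,\alpha}}\le2$ and $m-m_\delta\ge c\delta^\alpha$.
\item There are a fixed $h=h_0\in C^{0,\alpha}$ and a Lipschitz $u_0$ such that $m_\delta-m\ge c\delta^{2\alpha}$ for all small $\delta$.
\item For every positive function $r(\delta)\to0$ there are a continuous $h=h_0$ and a Lipschitz $u_0$ such that $\limsup_{\delta\to0}(m_\delta-m)/r(\delta)=\infty$.
\item If $\Omega$ is the unit ball, $h=h_0=1$ and $u_0=x_1$, then $m-m_\delta\ge c\delta$ for all small $\delta$.
\end{enumerate}
\end{theorem}

The first three parts use a nonlocal version of the classical harmonic mean bound. It has a remainder, which involves
\[
\mathcal O_\delta(h)=\iint_{\Omega\setminus\Sigma_\delta}|h(x+z)-h(x)|^2|\omega_1|^p .
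\]

\begin{lemma}\label{reuss}
Let $u_0$ be Lipschitz, $h\in\mathcal H$ and $\xi=\kappa h^{1-p'}e_1$ with a constant $\kappa\in[1/2,2]$. If $\int_\Omega\xi_1=\int_\Omega\partial_1u_0$, then
\[
B_h(v,v)\ge\int_\Omega h|\xi|^p+c\,\mathcal O_\delta(h)-C\delta\qquad(v\in u_0+X_0).
\]
\end{lemma}

\begin{proof}
Put $W=V(Dv)-V(\xi_\omega)$ and $w=v-u_0$. Since $hJ(\xi_\omega)=\kappa^{p-1}J(\omega_1)$, \eqref{E1} gives
\[
B_h(v,v)\ge\int_\Omega h|\xi|^p+p\kappa^{p-1}\iint_\Omega J(\omega_1)(Du_0-\xi_\omega+Dw)+c\iint_\Omega W^2 .
\]
We have $\int_\Omega Du_0\,dx=\int_\Omega\nabla u_0\cdot\omega\,dx+O(\delta)$. By \eqref{E5} and the hypothesis, $Du_0-\xi_\omega$ therefore contributes $O(\delta)$. Since $\int_{\R^N}Dw\,dx=0$, \eqref{flip} and Young's inequality give
\[
\Big|\iint_\Omega J(\omega_1)Dw\Big|\le\iint_{\Omega\cap\Sigma_\delta}|Dw|\le\eps\iint_\Omega W^2+C_\eps\delta .
\]
Finally, if $x,x+z\in\Omega$, then
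\[
W(x,z)+W(x+z,-z)=V(\kappa\omega_1)\big(h(x+z)^{-p'/2}-h(x)^{-p'/2}\big).
\]
Hence $\iint_\Omega W^2\ge c\,\mathcal O_\delta(h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tsharp}]
Fix a closed cube of side $\ell$ in $\Omega$, with edges parallel to the axes. By scaling,
\begin{equation}\label{sine}
\int\sin^2(nz_1/2)\,|\omega_1|^p\,d\mu\ge c\qquad\text{if }1\le n\delta\le2 .
\end{equation}

(1) Put $\theta=\cos(x_1/\delta)$, $h_A=1+A\theta$ and $\bar A=\delta^\alpha$. Then $\delta=o(\bar A^2)$, and $[h_A]_{C^{0,\alpha}}\le2$ for $0\le A\le\bar A$. We shall take $h=h_A$ for a suitable $A\in(0,\bar A)$. The weight in the cost will be $1-s\theta$, with a small fixed $s\in(0,1/2]$.

\emph{The nonlocal value.} Let $v_A$ minimize $B_{h_A}(v,v)$ on $u_0+X_0$, and let $E(A)$ be the minimum. Then $E(A)\le\int_\Omega h_A\le|\Omega|+C\delta$. The function $E$ is concave on $[-1/2,1/2]$ and $B_\theta(v_A,v_A)$ is a supergradient, so $E'(A)=B_\theta(v_A,v_A)$ for almost every $A$.

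Let $1/\kappa$ be the mean of $h_{\bar A}^{1-p'}$ over $\Omega$. The means of $\theta$ and $\theta^2$ are $O(\delta)$ and $\frac12+O(\delta)$, so
\[
1/\kappa=1+\tfrac14p'(p'-1)\bar A^2+O(\bar A^3+\delta).
\]
Integrating over the cube and using \eqref{sine}, we find $\mathcal O_\delta(h_{\bar A})\ge c\bar A^2$. In Lemma \ref{reuss} we have $\int_\Omega h_{\bar A}|\xi|^p=\kappa^{p-1}|\Omega|$. Since $(p-1)(p'-1)=1$, there is $c_1>0$ such that, for small $\delta$,
\[
E(\bar A)-E(0)\ge-\tfrac{p'}4|\Omega|\bar A^2+c_1\bar A^2 .
\]
Hence some $A\in(0,\bar A)$ satisfies $B_\theta(v_A,v_A)\ge-\frac{p'}2|\Omega|A+c_1\bar A$. We fix this $A$. The pair $(0,v_A)$ is admissible, and therefore
\begin{equation}\label{up}
m_\delta\le E(A)-(s+A)B_\theta(v_A,v_A)\le|\Omega|+s\tfrac{p'}2|\Omega|A-sc_1\bar A+C\bar A^2 .
\end{equation}

\emph{The local value.} Let $(g,u)$ solve \eqref{Pl}, so that $\|g\|_{p'}\le C$. Put $\sigma=hJ(\nabla u)$, $Z=|V(\nabla u)-e_1|^2$ and $\mathcal Z=\int_\Omega Z$. Taylor's formula at $e_1$, and the growth of the functions away from $e_1$, give
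\[
\big||\nabla u|^p-1-p'(J(\nabla u)\cdot e_1-1)\big|\le CZ,\qquad|J(\nabla u)-e_1|\le C(Z^{1/2}+Z).
\]
The first inequality yields
\[
b_\theta(u,u)=p'\int_\Omega\frac\theta h\,\sigma_1+O(\mathcal Z+\delta).
\]
Write $\theta/h=\bar\theta+\partial_1\vartheta$, where $\bar\theta=-A/2+O(A^2)$ is the mean over a period and $\vartheta=\vartheta(x_1)=O(\delta)$. We test the state equation with $\vartheta\min\{1,d/\delta\}$ and use $|\sigma|\le C(1+Z)$. This gives
\[
\Big|\int_\Omega\sigma_1\partial_1\vartheta\Big|\le C\delta+C\int_{\Omega\cap\Sigma_\delta}|\sigma|\le C(\delta+\mathcal Z).
\]
Also $\int_\Omega\sigma_1=|\Omega|+O(A+\mathcal Z^{1/2}+\mathcal Z)$. Altogether,
\[
b_\theta(u,u)=-\tfrac{p'}2|\Omega|A+O(\bar A^2+\mathcal Z),
\]
with constants independent of $s$. Since $\int_\Omega\partial_1u=|\Omega|$, \eqref{E1} gives $\int_\Omega|\nabla u|^p\ge|\Omega|+c\mathcal Z$. For $s$ small enough we deduce
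\[
m\ge\int_\Omega|\nabla u|^p-s\,b_\theta(u,u)\ge|\Omega|+s\tfrac{p'}2|\Omega|A-C\bar A^2 .
\]
Subtracting \eqref{up} gives $m-m_\delta\ge sc_1\delta^\alpha-C\delta^{2\alpha}$.

(2) and (3). Let $n_j=2^{j+1}\pi/\ell$, and let $a_j\ge0$ with $\sum_{j\ge0}a_j\le1/2$. Define
\[
h=h_0=1+\sum_ja_j\cos(n_jx_1),\qquad u_0=\int_0^{x_1}h(t)^{1-p'}dt .
\]
Then $(0,u_0)\in\Al$, so $m\le b_h(u_0,u_0)$. We apply Lemma \ref{reuss} with $\kappa=1$. Parseval's identity on the cube and \eqref{sine} give
\[
m_\delta-m\ge c\,\mathcal O_\delta(h)-C\delta\ge ca_j^2-C\delta\qquad\text{if }1\le n_j\delta\le2 .
\]
For (2) take $a_j=c\,2^{-j\alpha}$, so that $h$ is a Weierstrass function of class $C^{0,\alpha}$. For (3) choose $j_1<j_2<\cdots$ such that $\delta_i=1/n_{j_i}$ satisfies $r(\delta_i)+\delta_i\le8^{-i}$. Then put $a_{j_i}=2^{-i-1}$, and $a_j=0$ for the other indices.

(4) By Jensen's inequality, $m\ge|\Omega|$. Let $w=x_1^+\min\{d,\delta\}\in X_0$. Then $|Dw|\le C$, and $|Dw|\le\delta$ for $x\notin\Sigma_{2\delta}$. The state of $g=0$ minimizes $B_1(v,v)$. Hence, for $0<t\le1$, \eqref{E1} gives
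\[
m_\delta\le B_1(u_0-tw,u_0-tw)\le|\Omega|-pt\iint_\Omega J(\omega_1)Dw+Ct^q\delta .
\]
Let $\tilde z=z-2z_1e_1$. We use $\int_{\R^N}Dw\,dx=0$ and the map $(x,z)\mapsto(x+z,-z)$, and then we pair $z$ with $\tilde z$:
\begin{align*}
\iint_\Omega J(\omega_1)Dw&=\iint_\Omega w(x)\frac{J(\omega_1)}{|z|}\,1_{\{|x+z|\ge1\}}\\
&=\iint_\Omega w(x)\frac{|\omega_1|^{p-1}}{|z|}\,1_{\{z_1>0,\ |x+\tilde z|<1\le|x+z|\}} .
\end{align*}
The last indicator equals $1$ when $x$ and $\omega$ lie in a small fixed neighborhood of $e_1$ and $|z|/4<d(x)<|z|/2$. For each such $z$, these points $x$ form a set of measure at least $c|z|$, on which $w\ge c|z|$. So the integral is at least $c\int|z|\,d\mu\ge c\delta$. Since $q>1$, a small fixed $t$ gives $m_\delta\le|\Omega|-c\delta$.
\end{proof}

\end{document}
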